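# A Single Exact Linear Program for Checking Consistency and Making Inferences from Conditional Probability Assessments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $k$ assessments of conditional probabilities on a finite space, the algorithms of Walley, Pelessoni and Vicig decide consistency by solving up to $k$ linear programs in succession, and compute a natural extension by solving up to $k+1$. We show that one linear program solves each problem exactly. It has no small parameter, and it is valid for arbitrary real assessments, precise or imprecise, even when conditioning events have probability zero. It uses the table of gains once for each link in a longest chain of unions of conditioning events. In the worst case this number cannot be reduced, among consistency tests whose remaining constraints and objective do not depend on the assessed events and values.

We also consider spaces that are accessible only by row generation. If the gains and the queried variable are integers bounded by $q$, then $O(k^2\log(2kq))$ rows suffice to decide consistency and, for consistent assessments, to compute a natural extension exactly. This improves by a factor $k$ the bound obtained by treating the successive programs separately. For deterministic consistency tests it is optimal up to factors logarithmic in $k$ in the worst case over such gains.

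*Key words:* avoiding uniform loss; coherence; conditional probability; imprecise probability; linear programming; natural extension; row generation

## 1 Introduction

### 1.1 The two problems

Let $\Omega$ be a finite possibility space, and suppose that $k$ conditional lower previsions $\underline P(X_i|B_i)=c_i$ have been assessed. Each $B_i$ is a non-empty event and each $X_i$ is a real random variable. Events are identified with their indicators, so lower probabilities are the case $X_i=A_i$. A precise assessment counts as two lower ones.

The marginal gain of assessment $i$ is $G_i=B_i(X_i-c_i)$. For a vector of stakes $\lambda$, write
$$G\lambda=\sum_{i=1}^k\lambda_iG_i,\qquad H\lambda=\sum_{i=1}^k\lambda_iB_i .$$
We study the two problems in the form given to them by Walley, Pelessoni and Vicig [23], following [22].

*The consistency problem.* Decide whether the assessments *avoid uniform loss* (AUL), which means that there are no $\varepsilon>0$ and non-zero $\lambda\ge0$ with
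$$G\lambda+\varepsilon H\lambda\le0. \tag{1}$$
For precise assessments this is de Finetti's coherence [23, Lemma 2].

*The inference problem.* Given a random variable $X$ and a non-empty event $B$, compute the *natural extension* $\underline E(X|B)$. This is the supremum of the numbers $\mu$ for which there are $\varepsilon>0$ and $\lambda\ge0$ with
$$G\lambda+\varepsilon H\lambda\le B(X-\mu). \tag{2}$$

Neither problem is linear, because $\varepsilon$ multiplies $\lambda$. Two remedies are offered in [23]. The first fixes a small $\varepsilon$ and solves one linear program (LP), but it can give a wrong answer. The second, which is the main exact result of that paper, solves a sequence of LPs, each constructed from the solution of its predecessor. We show that exactness does not require a sequence.

### 1.2 Numerical examples

Two examples from [23] show why $\varepsilon$ can be neither fixed nor discarded. We return to them below.

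**Example 1** *Let $\underline P(A|B)=c$ and $\underline P(A^c|B)=1-c+\eta$, where $\emptyset\subset A\subset B$ and $0<\eta\le c\le1$. These assessments incur uniform loss. Any fixed $\varepsilon$ fails to reveal the loss when $\eta$ is small enough.*

**Example 2** *Let $\emptyset\subset A\subset B\subset\Omega$, and let the only assessment be $\underline P(B^c|A^c)=1$. Then $\underline E(A|B)=0$, whereas putting $\varepsilon=0$ in (2) gives the value $1$.*

### 1.3 The main results

The *height* $h$ of the conditioning events is the greatest length of a chain $U_0\supset U_1\supset\dots\supset U_h$ of distinct unions of the $B_i$, the empty union included. It is at most $|\Omega|$, and at most the number of distinct conditioning events. Fix an integer $m\ge h$; the choice $m=k$ is always allowed.

Our programs use $m+1$ vectors of stakes, subject to
$$\lambda^0,\dots,\lambda^m\ge0,\qquad G\lambda^{r-1}+H\lambda^{r}\le0\ \text{ on }D\quad(r=1,\dots,m), \tag{3}$$
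where $D\subseteq\Omega$. We prove the following.

(a) The assessments AUL if and only if (3), with $D=\Omega$, forces $\lambda^m=0$ (Theorem 1).

(b) $\underline E(X|B)$ is the optimal value of $\mu$ subject to (3), with $D=B^c$, and $G\lambda^m+\mu B\le BX$ (Theorem 3).

(c) In the worst case, $h$ blocks of constraints are necessary for any consistency test in which the assessed events and values enter only through blocks of this kind (Theorem 2).

These results concern the form of the solution. The single program can be as large as the programs of the sequence taken together, so they do not by themselves give a computational saving. We obtain one for very large spaces, where the outcomes must be generated as they are needed. This problem is left open in [23, Section 4(d)].

(d) For integer data bounded by $q$, a total of $O(k^2\log(2kq))$ generated rows suffices to check AUL and, if it holds, to compute a natural extension (Theorem 4).

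(e) For such data, a deterministic consistency test needs order $k^2\log(q+1)$ queries of the kind we use. It needs order $k^2\log(q+1)/\log k$ even if arbitrary queries are allowed (Theorem 5).

### 1.4 Previous work

Sequences of linear systems were used to handle zero probabilities by Coletti and Scozzafava [2], Gilio [7], and Pelessoni and Vicig [16]. The exact direct methods are Algorithms 2 and 4 of [23]. Later procedures based on successive LPs include those of Biazzo, Gilio, Lukasiewicz and Sanfilippo [1] and Quaeghebeur's CONEstrip algorithm [17]. Cozman [3] works with sequences of pivoting operations, and Cozman and di Ianni [4] use integer programming. The improved LP methods of [15] concern avoiding sure loss, where the difficulty with conditioning does not arise.

For rational data, Cramer's rule supplies a sufficiently small $\varepsilon$ in (1). This value depends on the size of the data, and Example 1 shows that no value works for all assessments. We know of no earlier exact LP of polynomial size that avoids such a constant. The general idea of writing a whole sequence of reductions as one program is due to Ramana [19], in semidefinite duality.

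Column generation for probabilistic logic was developed in [9]. Generation methods are combined with the successive LPs in [1] and [18]. Cutting-plane methods [11] give a bound of order $k^2\log(2kq)$ queries for one program with our data; see [6] for exact solutions in this model. Charging each of $k$ programs separately gives $O(k^3\log(2kq))$, and we know of no better earlier bound for the conditional problem.

Our algorithm uses the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [21]. The technique of retaining a volume potential when the dimension drops comes from Dadush, Végh and Zambelli [5], who use it for maximum-support solutions of explicit conic systems, and it is also used by Jiang [10]. The instances in Theorem 5 adapt the digit construction used in lower bounds for learning threshold functions [14].

### 1.5 Outline of the paper

Section 2 treats consistency and Section 3 treats inference. Section 4 deals with row generation, and Section 5 mentions what remains open.

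### 1.6 Notation

For $I\subseteq\{1,\dots,k\}$ put $S(I)=\bigcup_{i\in I}B_i$. For $\lambda\ge0$ put $I(\lambda)=\{i:\lambda_i>0\}$ and $S(\lambda)=S(I(\lambda))$. Both $G\lambda$ and $H\lambda$ vanish outside $S(\lambda)$, and $0<H\lambda\le\sum_i\lambda_i$ on $S(\lambda)$.

A vector indexed by $I$ is extended by zeros when necessary. Inequalities between random variables hold on all of $\Omega$ unless a subset is named. For a non-negative measure $p$ on $\Omega$, write $p(Y)=\sum_\omega p(\omega)Y(\omega)$.

## 2 The consistency problem

### 2.1 Sets of assessments that lose

Say that $I$ *loses on* $D$ if there is $\lambda\ge0$ with $I(\lambda)\subseteq I$ and $G\lambda<0$ on $S(I)\cap D$. The following facts are essentially contained in [23].

**Lemma 1** *Let $D\subseteq\Omega$.*

*(a) There is a largest set $I_D$ that loses on $D$. If $W\subseteq D$ then $I_D\subseteq I_W$.*

*(b) There is $\lambda^*$ with $\lambda_i^*\ge1$ on $I_D$, $\lambda^*_i=0$ elsewhere, and $G\lambda^*\le-1$ on $S(I_D)\cap D$.*

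*(c) If $\lambda\ge0$, $\varepsilon>0$ and $G\lambda+\varepsilon H\lambda\le0$ on $D$, then $I(\lambda)\subseteq I_D$.*

*(d) The assessments AUL if and only if $I_\Omega=\emptyset$.*

**PROOF.** The empty set loses. If two sets lose on $D$, the sum of their stake vectors shows that their union loses. A set that loses on $D$ also loses on each subset of $D$. This proves (a).

For (b), take stakes showing that $I_D$ loses. Since $\Omega$ is finite, we may increase the stakes in $I_D$ slightly while preserving the strict inequalities. Then multiply by a large constant.

In (c) we have $G\lambda\le-\varepsilon H\lambda<0$ on $S(\lambda)\cap D$, so $I(\lambda)$ loses on $D$.

If (1) holds then $I_\Omega\ne\emptyset$ by (c). Conversely, if $I_\Omega\neq\emptyset$ then $\lambda^*$ satisfies (1) with $\varepsilon=1/\sum_i\lambda_i^*$. ♢

### 2.2 A single linear program

**Theorem 1** *Let $D\subseteq\Omega$ and $m\ge h$. A vector $\lambda\ge0$ is the last vector $\lambda^m$ of a solution of (3) if and only if $I(\lambda)\subseteq I_D$. In particular, the assessments AUL if and only if every solution of (3) with $D=\Omega$ has $\lambda^m=0$.*

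**PROOF.** Suppose that $I(\lambda)\subseteq I_D$, and take $\lambda^*$ from Lemma 1(b). Let $M=1+\sum_i\lambda_i^*$ and $t=1+\sum_i\lambda_i$. On $D$ we have
$$MG\lambda^*+H\lambda^*\le0,\qquad tG\lambda^*+H\lambda\le0 .$$
Hence (3) is solved by $\lambda^m=\lambda$ and $\lambda^r=tM^{m-1-r}\lambda^*$ for $0\le r<m$.

Conversely, take a solution of (3) with $\lambda^m\ne0$, and let $J_r=\bigcup_{s\ge r}I(\lambda^s)$. Then
$$S(J_0)\supseteq S(J_1)\supseteq\dots\supseteq S(J_m)\supset\emptyset .$$
This chain has $m+1>h$ links and its last link is strict. Therefore $S(J_{r-1})=S(J_r)$ for some $r$ with $1\le r\le m$. Adding the constraints of (3) numbered $r,\dots,m$ gives
$$G(\lambda^{r-1}+\dots+\lambda^{m-1})\le-H(\lambda^r+\dots+\lambda^m)\quad\text{on }D .$$
The stakes on the left vanish outside $J_{r-1}$. The right-hand side is negative on $S(J_r)$, which equals $S(J_{r-1})$. So $J_{r-1}$ loses on $D$, and $I(\lambda^m)\subseteq J_{r-1}\subseteq I_D$.

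The last assertion follows from Lemma 1(d). ♢

**Algorithm 1.** Solve the linear program
$$\text{maximise }\ \sum_{i=1}^k\lambda_i^m\qquad\text{subject to (3) and }\ \lambda_i^m\le1\quad(i=1,\dots,k). \tag{4}$$

By Theorem 1, every optimal solution has $\lambda^m$ equal to the indicator of $I_D$. With $D=\Omega$ the optimal value is $0$ if the assessments AUL. Otherwise it is at least $1$, and the solution identifies the largest set of assessments that incurs uniform loss.

The program has $(m+1)k$ variables and $m|D|$ inequalities, besides the bounds. Its coefficients are $0$, $1$ and the gains $G_i(\omega)$.

In Example 1 we have $h=1$ and $G_1+G_2=-\eta B$. The vectors $\lambda^0=(2/\eta,2/\eta)$ and $\lambda^1=(1,1)$ solve (3), so the optimal value is $2$ however small $\eta$ may be.

**Example 3** *Let $\emptyset\subset A\subset B\subset\Omega$, with $\underline P(B^c|\Omega)=1$ and $\underline P(A|B)=1/2$. Here $G_1=-B$ and $h=2$. With $m=1$, the solution $\lambda^0=(1,0)$, $\lambda^1=(0,1)$ would wrongly indicate a loss. With $m=2$, the first block evaluated on $B^c$ gives $\lambda^1_1=0$. The second block evaluated on $A$ then gives $\lambda^2=0$, so the assessments AUL.*

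### 2.3 The dual system

**Corollary 1** *Let $m\ge h$. The assessments AUL if and only if there are non-negative measures $p_1,\dots,p_m$ on $\Omega$ such that, with $p_0=0$,*
$$p_r(G_i)+p_{r-1}(B_i)\ge0,\qquad p_m(B_i)\ge1\qquad(1\le r\le m,\ 1\le i\le k). \tag{5}$$

**PROOF.** By Theorem 1, AUL holds exactly when (3), with $D=\Omega$, implies $\sum_i\lambda_i^m\le0$. By Farkas' lemma this holds exactly when there are measures $p_r\ge0$ such that
$$\sum_{r=1}^m p_r(G\lambda^{r-1}+H\lambda^r)\ge\sum_i\lambda_i^m\qquad\text{for all }\lambda^0,\dots,\lambda^m\ge0 .$$
Comparing coefficients gives (5). ♢

Thus precise assessments $P(A_i|B_i)=c_i$ are coherent if and only if the single linear system
$$|p_r(A_i\cap B_i)-c_i\,p_r(B_i)|\le p_{r-1}(B_i),\qquad p_m(B_i)\ge1$$
has a non-negative solution. The first measure that charges $B_i$ then assigns conditional probability $c_i$ to $A_i$. The layers of probabilities that are constructed one after another in [2] are therefore obtained simultaneously.

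### 2.4 The number of blocks

Could a different way of linking the blocks give a shorter program? To make the question precise, fix $\Omega$ and $B_1,\dots,B_k$. A *scheme with $m$ blocks* is an LP with the following parts.

- Its variables are vectors $\lambda^r,\tau^r\in\mathbb R^k$ $(r=1,\dots,m)$ and any finite number of auxiliary variables.
- It has the block constraints $G\lambda^r+H\tau^r\le0$ $(r=1,\dots,m)$.
- Its other constraints and its objective are arbitrary linear ones. They may depend on $\Omega$ and the $B_i$, but not on the assessed events $A_i$ or values $c_i$.

The scheme *decides AUL* if there is a threshold $t$ with the following property: for all events $A_i$ and all $c_i\in[0,1]$, the assessments incur uniform loss exactly when some feasible point has objective greater than $t$. Tests for feasibility of the scheme are included, by taking objective $0$ and $t=-1$. Program (4), with $m=h$, is a scheme with $h$ blocks that decides AUL.

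**Theorem 2** *For every $h\ge1$ there is a family of $2h$ conditioning events, of height $h$, on a space of $4h$ points, for which no scheme with fewer than $h$ blocks decides AUL.*

**PROOF.** Let $\Omega$ consist of the triples $(l,s,f)$ with $1\le l\le h$ and $s,f\in\{0,1\}$. Call $l$ the *level*. Let $C_j=\{l\ge j\}$, with $C_{h+1}=\emptyset$. Consider the $2h$ assessments
$$\underline P(A_{j,s}|C_j)=\tfrac12,\qquad A_{j,s}=\{(j,s,0),(j,s,1)\}.$$

These assessments AUL. Given non-zero stakes, let $j$ be the least index with $\lambda_{j,0}+\lambda_{j,1}>0$. The points $(j,0,0)$ and $(j,1,0)$ lie in $S(\lambda)$, and the gains there are $\pm(\lambda_{j,0}-\lambda_{j,1})/2$. One of these is non-negative.

Suppose that a scheme with $m<h$ blocks decides AUL. For these assessments its constraints, together with the requirement that the objective exceed $t$, have no solution. By Motzkin's transposition theorem [20], some non-negative combination of these inequalities is contradictory. Let $p_r$ be the measure formed by the multipliers of block $r$. The system remains insoluble if each block is replaced by the single inequality
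$$\sum_i\lambda^r_i\,p_r(G_i)+\sum_i\tau^r_i\,p_r(B_i)\le0 . \tag{6}$$
No $G_i$ or $B_i$ depends on $f$, so we may assume that every $p_r$ is concentrated on $f=0$.

Since $m<h$, some level $j$ is not the highest level charged by any $p_r$. For this $j$, $p_r(C_j)>0$ implies $p_r(C_{j+1})>0$. Choose $\eta\in(0,\frac12]$ with $\eta\,p_r(C_j)\le p_r(C_{j+1})$ for all $r$. Replace the assessment on $A_{j,0}$ by
$$\underline P(A'|C_j)=\tfrac12+\eta,\qquad A'=A_{j,0}\cup(C_{j+1}\cap\{f=1\}),$$
and call its gain $G'$. The events $A'$ and $A_{j,1}$ are disjoint, so $G'+G_{j,1}\le-\eta C_j$. Hence the altered assessments incur uniform loss.

Obtain $p_r'$ from $p_r$ by moving a total mass $\eta\,p_r(C_j)$ from points $(l,s,0)$ with $l>j$ to the corresponding points $(l,s,1)$. Then
$$p_r'(G')=p_r(A_{j,0})+\eta\,p_r(C_j)-(\tfrac12+\eta)\,p_r(C_j)=p_r(G_{j,0}),$$
and all other coefficients in (6) are unchanged. So the same inequalities (6) follow from the blocks of the altered assessments. The scheme therefore has no feasible point with objective above $t$ for them either, which is a contradiction. ♢

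## 3 The inference problem

### 3.1 Natural extension as one linear program

The next lemma is the reduction in Lemmas 5 and 6 of [23]. We give a short proof that covers random variables and does not assume AUL.

**Lemma 2** *$\underline E(X|B)$ is the supremum of $\mu$ subject to*
$$\lambda\ge0,\qquad I(\lambda)\subseteq I_{B^c},\qquad G\lambda+\mu B\le BX . \tag{7}$$

**PROOF.** If $(\mu,\lambda,\varepsilon)$ satisfies (2), then $G\lambda+\varepsilon H\lambda\le0$ on $B^c$. So $(\mu,\lambda)$ satisfies (7), by Lemma 1(c).

Conversely, let $(\mu,\lambda)$ satisfy (7), and take $\lambda^*$ from Lemma 1(b) with $D=B^c$. For $t>0$ put
$$\lambda'=\lambda+t\lambda^*,\qquad\varepsilon=t\Big/\Big(1+\sum_i\lambda_i'\Big),$$
so that $\varepsilon H\lambda'\le t$. Consider $G\lambda'+\varepsilon H\lambda'$.

- On $B^c\cap S(I_{B^c})$ it is at most $0-t+t=0$.
- On the rest of $B^c$ it vanishes.
- On $B$ it is at most $X-\mu+tC$, where $C=1+\max|G\lambda^*|$.

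Hence $\underline E(X|B)\ge\mu-tC$. Let $t$ tend to zero. ♢

**Algorithm 2.** Solve the linear program
$$\text{maximise }\ \mu\qquad\text{subject to (3) with }D=B^c,\ \text{ and }\ G\lambda^m+\mu B\le BX . \tag{8}$$

**Theorem 3** *For arbitrary real assessments on a finite space and any $m\ge h$, the optimal value of (8) is $\underline E(X|B)$. In particular, (8) is unbounded exactly when $\underline E(X|B)=+\infty$.*

**PROOF.** By Theorem 1, the pairs $(\mu,\lambda^m)$ that occur in feasible points of (8) are exactly the solutions of (7). Apply Lemma 2. ♢

In Example 2 we have $h=1$. On $B^c$ the gain is zero and the conditioning event $A^c$ occurs, so (3) gives $\lambda^1=0$. The last constraint of (8), evaluated on $B\setminus A$, gives $\mu\le0$. The optimal value is the correct answer $0$.

### 3.2 Checking coherence

The assessments are *coherent* if $\underline E(X_i|B_i)=c_i$ for every $i$. Checking this with Algorithm 4 of [23] takes up to $k(k+1)$ programs.

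**Corollary 2** *Take one copy of (8) for each $X_i|B_i$, with disjoint sets of variables, and maximise the sum of the objectives. The assessments are coherent if and only if the optimal value is $\sum_ic_i$.*

**PROOF.** By Theorem 3 the optimal value is $\sum_i\underline E(X_i|B_i)$. Each term is at least $c_i$, as one sees by taking $\lambda$ to be the $i$th unit vector and $\mu=c_i-\varepsilon$ in (2). ♢

## 4 Very large possibility spaces

### 4.1 Row generation

When the events are described by logical formulae, $\Omega$ may have exponentially many elements. The expensive operation is then the search for an outcome that violates a constraint.

The *row* of an outcome is the list of its values of all the $G_i$ and $B_i$, together with $B$ and $BX$ in the inference problem. A *query* is a condition on rows. The answer is either the row of some outcome that meets the condition, or a report that there is no such outcome. We use two kinds of query.

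(Q1) Given $\lambda\ge0$, find $\omega\in S(\lambda)\cap D$ with $G\lambda(\omega)\ge0$. Here $D$ is $\Omega$ or $B^c$.

(Q2) Given $\lambda\ge0$ and $\mu$, find an outcome at which $G\lambda+\mu B>BX$.

For propositional events, each query is a satisfiability problem with one additional linear inequality.

Multiplying a gain by a positive constant changes neither the sets $I_D$ nor, by Lemma 2, the natural extension. We assume in this section that, after such scaling, the $G_i$ and $X$ are integer-valued and bounded in absolute value by a known integer $q\ge1$. This covers probability assessments whose values are fractions with denominators at most $q$. Put
$$\Delta=(k+1)!\,q^{k+1},\qquad\rho=\frac1{2kq\Delta}.$$
Both $\log\Delta$ and $\log(1/\rho)$ are $O(k\log(2kq))$.

### 4.2 Inscribed ellipsoids

Let $U$ denote the Euclidean unit ball. The *size* of an ellipsoid $a+TU$ is $|\det T|$. For a convex body $K$, let $w(K)$ be the largest size of an ellipsoid contained in $K$. A *centre* of $K$ will mean the centre of any ellipsoid in $K$ of size at least $0.99\,w(K)$.

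For a full-dimensional polytope given by rational inequalities, a rational centre can be computed in time polynomial in their encoding length [13], [8]. The next lemma is the inequality underlying the method of [21]; see also [12]. We include a proof of the version we need.

**Lemma 3** *Let $z$ be a centre of $K$. If $K'\subseteq K$ is a convex body whose interior does not contain $z$, then $w(K')\le0.9\,w(K)$.*

**PROOF.** Let $E$ be the ellipsoid that defines $z$, and let $F$ be a largest ellipsoid in $K'$. Affine maps preserve ratios of sizes, so we may assume that
$$E=-b+T^{-1}U,\qquad F=b+TU,$$
with $T$ diagonal and positive. The product of the two sizes is then $1$.

The support function $\varphi$ of $K$ satisfies $\varphi(u)+b\cdot u\ge|T^{-1}u|$ and $\varphi(u)-b\cdot u\ge|Tu|$. Adding these inequalities, and multiplying them, gives
$$\varphi(u)\ge\tfrac12|(T+T^{-1})u|,\qquad\varphi(u)^2\ge|u|^2+(b\cdot u)^2 .$$
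So $K$ contains ellipsoids of sizes $\det\frac12(T+T^{-1})$ and $\sqrt{1+|b|^2}$.

Let $t$ be the least diagonal entry of $T$. Since $z=-b$ is not interior to $F$, we have $|2T^{-1}b|\ge1$, and hence $|b|\ge t/2$. Therefore
$$w(K)^2\ge\max\{\tfrac14(t+t^{-1})^2,\ 1+\tfrac14t^2\}\ge\tfrac98 ,$$
using the first term if $t^2\le\frac12$ and the second otherwise. Consequently $0.99\,w(K)\,w(K')\le1\le\frac89w(K)^2$. ♢

For $W\subseteq\Omega$ with $I_W\ne\emptyset$, define a polytope in $\mathbb R^{I_W}$ by
$$K_W=\{\lambda\in[0,1]^{I_W}:G\lambda\le0\text{ on }W\}.$$

**Lemma 4** *(a) $K_W$ contains a ball of radius $\rho$.*

*(b) If $W\subseteq W'$, $I_{W'}\ne\emptyset$ and $e=|I_W|-|I_{W'}|$, then $w(K_{W'})\le2^k\rho^{-e}\,w(K_W)$. Each size is measured in the dimension of its own polytope.*

**PROOF.** (a) Write $I=I_W$. By Lemma 1(b), the polyhedron
$$\{\lambda\in\mathbb R^I:\lambda_i\ge1\ (i\in I),\ G\lambda\le-1\text{ on }S(I)\cap W\}$$
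is non-empty. It contains no line, so it has a vertex $v$, and Cramer's rule gives $1\le v_i\le\Delta$.

Changing each coordinate of $v/(2\Delta)$ by at most $\rho$ keeps the point in $[0,1]^I$. It changes each value of $G\lambda$ by at most $kq\rho=1/(2\Delta)$. Outside $S(I)$ the gain is zero. Thus the ball of radius $\rho$ about $v/(2\Delta)$ lies in $K_W$.

(b) Extended by zeros, $K_{W'}$ is a subset of $K_W$. Let $a+TU$ be a largest ellipsoid in $K_{W'}$, and let $c$ be the centre of the ball in (a). For $(u,u')$ in the unit ball of $\mathbb R^{I_{W'}}\times\mathbb R^e$, both $a+(Tu,0)$ and $c+(0,\rho u')$ lie in $K_W$. Their midpoints form an ellipsoid in $K_W$ of size $2^{-|I_W|}\rho^e\,w(K_{W'})$. ♢

### 4.3 Algorithms for very large spaces

The following algorithm computes $I_D$. It keeps all the rows it has generated, and uses Algorithm 1 to discard assessments as soon as those rows permit.

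**Algorithm 3**

(a) Set $W=\emptyset$.

(b) Compute $I_W$ by solving (4) on the rows of $W$, with $m=k$. If $I_W$ is empty, output it and stop.

(c) Compute a centre $\lambda$ of $K_W$, and ask (Q1) for $\lambda$ and $D$. If there is no such outcome, output $I_W$ and stop.

(d) Add the outcome that was found to $W$, and go to (b).

**Theorem 4** *Suppose that the $G_i$ and $X$ are integer-valued and bounded in absolute value by $q$.*

*(a) Algorithm 3 computes $I_D$ with $O(k^2\log(2kq))$ queries of type (Q1). Taking $D=\Omega$ decides AUL.*

*(b) If the assessments AUL, then $\underline E(X|B)$ can be computed exactly with $O(k^2\log(2kq))$ queries of types (Q1) and (Q2).*

*Both procedures are deterministic. Apart from answering the queries, they take time polynomial in $k$ and $\log q$.*

**PROOF.** (a) Throughout the algorithm $W\subseteq D$, so $I_D\subseteq I_W$. A stop in step (b) is therefore correct. A centre is an interior point of $K_W$, so $I(\lambda)=I_W$ in step (c). If no outcome is found, then $I_W$ loses on $D$, and hence $I_W=I_D$.

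Consider two consecutive queries, made with the sets $W$ and $W'=W\cup\{\omega\}$. There are two cases.

*Case 1: $I_{W'}=I_W$.* This set loses on $W'$, and $\omega\in S(I_W)$. So the linear function $x\mapsto Gx(\omega)$ on $\mathbb R^{I_W}$ is not identically zero. It is non-positive on $K_{W'}$ and non-negative at $\lambda$. Hence $\lambda$ is not interior to $K_{W'}$, and Lemma 3 gives $w(K_{W'})\le0.9\,w(K_W)$.

*Case 2: $I_{W'}$ is smaller than $I_W$.* Here Lemma 4(b) applies. This case occurs at most $k$ times, and the corresponding values of $e$ sum to at most $k$.

Initially $w\le1$, and at every query $w\ge\rho^k$ by Lemma 4(a). If Case 1 has occurred $n$ times, then
$$\rho^k\le0.9^{\,n}\,2^{k^2}\rho^{-k}.$$
So $n=O(k^2+k\log(1/\rho))=O(k^2\log(2kq))$, and the total number of queries is at most $n+k+1$. Each LP and each polytope is built from polynomially many original rows, which gives the time bound.

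(b) Compute $I=I_{B^c}$ by part (a), and let $v=\underline E(X|B)$. Taking $\lambda=0$ in (2) gives $v\ge-q$. A solution of (2) with $\mu>q$ would have $\lambda\ne0$ and would satisfy (1), so $v\le q$.

By Lemma 2, $v$ is the maximum of $\mu$ over the polyhedron (7) in $\mathbb R^I\times\mathbb R$. This polyhedron contains no line, so the maximum is attained at a vertex $z^*$. By Cramer's rule, the coordinates of $z^*$ are fractions whose numerators and denominators are at most $\Delta$ in absolute value. Put
$$M=(k+1)q+2,\qquad Q=[0,\Delta]^I\times[-M,q],\qquad\eta=\frac1{8\Delta^2},\qquad\theta=\frac\eta{M+q}.$$

The feasible points in $Q$ include $z^*$. They also include $K_{B^c}\times[-M,-M+2]$, where the first factor is omitted if $I=\emptyset$. By Lemma 4(a) this product contains a ball of radius $\rho$. Shrinking it towards $z^*$ in the ratio $\theta$ gives a ball $Z\subseteq Q$ of radius $\theta\rho$, all of whose points are feasible and have $\mu\ge v-\eta$.

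Let $N$ be the least integer with
$$0.9^N(\Delta+M+q)^{k+1}<(\theta\rho)^{k+1},$$
so that $N=O(k^2\log(2kq))$. Start with $K=Q$ and perform the following step $N$ times, stopping early if $K$ has no interior. Compute a centre $(\bar\lambda,\bar\mu)$ of $K$ and ask (Q2).

- If a row is returned, add its inequality from (7) to $K$.
- Otherwise record $\bar\mu$, and add the inequality $\mu\ge\eta\lceil\bar\mu/\eta\rceil$.

In either case the old centre is not interior to the new polytope.

Every recorded value is at most $v$. Suppose that none is at least $v-2\eta$. Then every added inequality holds on $Z$, so all $N$ steps are performed and Lemma 3 gives
$$(\theta\rho)^{k+1}\le w(K)\le0.9^N(\Delta+M+q)^{k+1}.$$
This contradicts the choice of $N$.

The largest recorded value $\hat\mu$ therefore satisfies $\hat\mu\le v\le\hat\mu+2\eta$. Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$, so $v$ is the only such fraction in this interval. It can be found in polynomial time by continued fractions [8]. All the added inequalities have polynomial encoding length, which gives the time bound. ♢

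### 4.4 The number of queries that are needed

The next result shows that little further improvement is possible, even for unconditional assessments.

**Theorem 5** *Let $k\ge6$ and $q\ge1$, and put $s=\lfloor(k-2)/4\rfloor$ and $b=\lfloor(q+3)/2\rfloor$. Consider a deterministic algorithm that decides AUL for all systems of $k$ unconditional assessments with integer gains bounded by $q$, and that has access to $\Omega$ only through queries. In the worst case it makes*

*(a) at least $s^2\log b/\log3$ queries, if all its queries are of type (Q1);*

*(b) at least $s^2\log b/\log(4s)$ queries, if they may be arbitrary conditions on rows.*

*For $q=1$ the bounds already hold for precise probability assessments of the form $P(A_j)=1/2$.*

**PROOF.** Let $N=b^s$. For $0\le u<N$, let $d(u)$ be the vector of the $s$ digits of $u$ in base $b$. For $1\le i\le s$ put
$$v(i,u)=\big(1,\ 2e_i-\mathbf 1,\ 2d(u)-\mathbf 1\big)\in\mathbb Z^{2s+1},$$
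where $e_i$ is a unit vector and $\mathbf 1$ is the vector of ones. The entries are bounded in absolute value by $2b-3\le q$.

Our possibility spaces will be sets of vectors $\pm v(i,u)$. Each coordinate is assessed to have precise prevision zero. This gives $4s+2\le k$ lower assessments, and we repeat one of them if necessary. The gains $G\lambda$ are then exactly the linear functions of the outcome. If $q=1$ the coordinates are $\pm1$, and the assessments say that each equals $1$ with probability $1/2$.

For $\theta\in\{0,\dots,N-1\}^s$, let $\Omega_\theta$ consist of the vectors $v(i,u)$ with $u\le\theta_i$ and the vectors $-v(i,u)$ with $u>\theta_i$. Choose stakes $y=(y_0,y',y'')$ with
$$y'_i=-\tfrac12(\theta_i+\tfrac12),\qquad y''=\tfrac12(1,b,\dots,b^{s-1}),$$
and with $y_0$ equal to the sum of all the entries of $y'$ and $y''$. Then $y\cdot v(i,u)=u-\theta_i-\frac12$. So $y\cdot\omega\le-\frac12$ on $\Omega_\theta$, and the assessments incur uniform loss on this space. On the other hand, the union of two distinct spaces $\Omega_\theta$ contains a pair of opposite vectors, and the assessments AUL on any space containing such a pair.

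We answer queries while maintaining a product $T=T_1\times\dots\times T_s$ of integer intervals, such that all answers so far are correct for every $\Omega_\theta$ with $\theta\in T$. The answers are then also correct for the union of these spaces. Hence the algorithm cannot stop while $|T|>1$. Initially $|T|=b^{s^2}$.

(a) A query with $\lambda=0$ gives no information. For any other query, choose $i$ with $|T_i|\ge2$. Choose $u$ so that each of the conditions $\theta_i\ge u$ and $\theta_i<u$ holds for at least a third of $T_i$. One of the vectors $\pm v(i,u)$ has non-negative gain. Return it, and keep the corresponding part of $T_i$. This divides $|T|$ by at most $3$.

(b) Each vector $\pm v(i,u)$ belongs to $\Omega_\theta$ precisely when $\theta_i$ lies in a certain initial or final segment of $T_i$. Suppose that, for some vector meeting the condition of the query, this segment has at least $|T_i|/(4s)$ elements. Then return that vector and replace $T_i$ by the segment.

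Otherwise report that no outcome meets the condition. Delete from each $T_i$ the segments of all vectors that meet it. What remains of $T_i$ is an interval with at least $(1-\frac1{2s})|T_i|$ elements, so $|T|$ is multiplied by at least $(1-\frac1{2s})^s\ge\frac12$. In both cases $|T|$ is divided by at most $4s$. ♢

Since $b^2\ge q+1$, the bound in (a) has order $k^2\log(q+1)$. For lower previsions with $q\ge k$, Algorithm 3 is therefore optimal to within a constant factor among deterministic consistency tests that use (Q1). For probability assessments with denominators polynomial in $k$, it is optimal to within a factor $O(\log k)$ among such tests, and to within $O(\log^2k)$ when arbitrary queries are allowed.

## 5 Conclusions

On a finite space, consistency, natural extension and coherence can each be determined by one exact linear program, with no assumption about the probabilities of the conditioning events. Under row generation, the consistency problem has the same worst-case number of queries for conditional and unconditional assessments, up to logarithmic factors. Three questions remain.

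(a) **Numerical behaviour.** Program (4) has no small coefficient other than those in the data, but its solutions may have entries of very different magnitudes. Our results concern exact arithmetic, and we have not studied floating-point performance.

(b) **Sharper bounds for events.** For probability assessments with small denominators, the number of (Q1) queries needed lies between orders $k^2$ and $k^2\log k$. Theorem 5 also leaves randomized algorithms open.

(c) **Other linear programs.** Theorem 2 applies to schemes as defined in subsection 2.4. It does not exclude smaller exact programs whose constraints depend on the assessments in other ways.
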